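# Limit Cycles and Sharp Stability Conditions for the Saturated Disturbance Observer in Aerial Plug-Pulling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we examine how far the stability theorem of Byun et al. for a plug-pulling aerial manipulator can be extended. That theorem uses a saturated disturbance observer with an underestimated inertia, and it allows arbitrary stable second-order filters. For a standard componentwise saturation, we show that the fast observer dynamics at level attitude are globally stable for all such filters if and only if the vehicle has no products of inertia about the gripping point. Otherwise, some lightly damped filters produce an attracting limit cycle, and the theorem fails however fast the observer is. In contrast, if all axes share one filter with damping ratio at least $1/\sqrt2$, nominal performance is recovered under the usual regularity assumptions with no condition on the nominal inertia. For a shared filter of arbitrary damping, a sign-definite inertia error is the weakest open condition that guarantees global stability. Finally, if the number of axes, the inertia and the bandwidths are unrestricted, an oscillation in which only one axis saturates is possible exactly when that axis has an underdamped filter.

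## I. INTRODUCTION

An aerial manipulator that grips a plug rotates about the gripping point. Its effective inertia is then larger than in free flight, and its axes are generally coupled. Byun et al. [1] compensate for this change with a saturated disturbance observer (DOB). Their Theorem 1 states that a sufficiently fast observer keeps the motion arbitrarily close to the nominal one. The argument assumes that the nominal inertia is smaller than the true inertia, but it asks only that the filter coefficients be positive.

This raises two questions. Does underestimating the inertia make the filters irrelevant? Can a suitable filter make the inertia estimate irrelevant? Both answers turn out to depend on whether the axes share the same filter.

### A. Related Works

The observer in [1] comes from Back and Shim [2] and was applied to multirotors in [3], [4]. In [2], the input-gain uncertainty lies in a known sector, and the filters must satisfy a frequency-domain condition that depends on this sector. Related high-gain designs assume that the relative gain error has norm below one [5]. Later work on aerial extraction improves the transient after release [6] or estimates the cable stiffness [7]. Our counterexample does not contradict [2], whose filter condition is absent from the statement in [1].

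The fast dynamics have the form of a Hopfield network [8] with inertia [9]. Our stability proofs use the multiplier ideas of Popov (see [10]) and of Zames and Falb [11]. Our limit cycles are related to the counterexamples to Kalman's conjecture in [12], [13]. Their mechanism, a resonance between modes of opposite energy sign, goes back to Cherry [14]. Periodic solutions were constructed from the failure of multiplier tests, in discrete time, in [15].

### B. Contributions

All results concern componentwise monotone saturations and equilibria inside their linear zone.

- We give three conditions for global stability of the fast dynamics. None bounds the size of the inertia error, and two impose no condition on it at all.
- For three axes and a standard saturation, we characterize the inertias for which every choice of filters is stable. For a shared filter, we find the interior of the corresponding set. We deduce a counterexample to [1, Theorem 1].
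- For arbitrarily many axes, we show that critical damping is the exact threshold for excluding oscillations with one saturating axis.

### C. Outline

Section II describes the observer. Section III proves the stability results, Section IV constructs the limit cycles, and Section V establishes the damping threshold. Section VI discusses their scope.

## II. PROBLEM SETUP

### A. Notations

We write $(s)_+=\max\{s,0\}$, $\mathrm j=\sqrt{-1}$, $e_1$ for the first coordinate vector, and $\partial$ for the time derivative. For a periodic function, $\langle f\rangle$ is its mean and $\hat f_k$ is its $k$-th Fourier coefficient.

### B. Preliminary: The Wire-Pulling Observer

Let $\eta$ be the Euler angles, $x=(\eta,\dot\eta)$, and $Q(\eta)\dot\eta$ the body angular velocity, with $Q(0)=I$. Let $M>0$ be the inertia about the gripping point in body axes, and let $\bar J>0$ be the diagonal nominal inertia. The actual and nominal models are

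$$\ddot\eta=F+G\tau,\qquad \ddot\eta=\bar F+\bar G\tau_0,$$

where $G=Q^{-1}M^{-1}$, $\bar G=Q^{-1}\bar J^{-1}$, and $\tau_0(x,t)$ is the nominal controller.

The filters have positive coefficients $a_{i,0},a_{i,1}$. Their denominators and damping ratios are

$$D_i(s)=\frac{s^2+a_{i,1}s+a_{i,0}}{a_{i,0}},\qquad \zeta_i=\frac{a_{i,1}}{2\sqrt{a_{i,0}}}.$$

Put $D=\operatorname{diag}(D_i)$, $A_0=\operatorname{diag}(a_{i,0})$, $A_1=\operatorname{diag}(a_{i,1})$ and $\Lambda=\bar J^{1/2}Q$. With a saturation $\Pi$, the controller of [1] is

$$
\begin{aligned}
D(\epsilon\partial)q&=\eta, & D(\epsilon\partial)p&=\Lambda\bar G\tau_0+\Pi(u),\\
u&=p-\Lambda(\ddot q-\bar F), & \tau&=\tau_0+(\Lambda\bar G)^{-1}\Pi(u).
\end{aligned}\tag{1}
$$

Define

$$K=\Lambda G\bar G^{-1}\Lambda^{-1}=\bar J^{1/2}M^{-1}\bar J^{1/2},\qquad N=I-K,\tag{2}$$

and $d=\Lambda(\bar F-F+(\bar G-G)\tau_0)$. Then $r=\ddot q$ satisfies

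$$D(\epsilon\partial)r=\ddot\eta=\bar F+\bar G\tau_0+\Lambda^{-1}(K\Pi(u)-d).\tag{3}$$

The matrix $\Lambda$ commutes with $D$ if the filters are identical, and also if $\eta=0$. In either case, freezing $(x,t)$ and using the fast time $t/\epsilon$ gives the *fast dynamics*

$$D(\partial)u=N\Pi(u)+d.\tag{4}$$

This is the boundary-layer system studied in [1, Lemmas 2 and 3]. The inertia hypothesis there gives $0<K<I$.

**Remark 1.** The nominal gain is printed in [1] as $\bar J^{-1}Q^\top$. We use $Q^{-1}\bar J^{-1}$ because the identity (2), on which [1, Lemma 2] relies, requires it. The two gains agree at $\eta=0$, and our counterexample covers both.

### C. Saturations and Stability

We study (4) in $\mathbb R^n$ for symmetric $K>0$ and $N=I-K$. The following assumption holds throughout.

**Assumption 1.** The map $\Pi$ acts componentwise. Each component is bounded, nondecreasing, 1-Lipschitz, and equal to the identity on an interval. The equilibrium $u^*=K^{-1}d$ lies in the interior of the product of these intervals, called the *linear zone*.

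Our examples use the *standard saturation* with corner width $\rho>0$. Each of its components is the odd $C^1$ function given by

$$
\Pi_i(s)=\begin{cases}
s,&0\le s\le1,\\
s-(s-1)^2/(2\rho),&1\le s\le1+\rho,\\
1+\rho/2,&s\ge1+\rho.
\end{cases}
$$

We call (4) *globally stable* if $(u^*,0)$ is globally asymptotically stable.

We also use the classical total stability property [10, Ch. 9], [16]. Consider a uniformly asymptotically stable trajectory, or an exponentially stable periodic orbit, of a Lipschitz system. Solutions starting sufficiently close to it stay within any prescribed distance of it under all sufficiently small bounded additive perturbations.

## III. STABILITY WITHOUT A BOUND ON THE INERTIA ERROR

### A. Fast Dynamics

**Theorem 1.** *For every $n$ and every symmetric $K>0$, each of the following conditions makes (4) globally stable.*

*(a) The filters are identical, and $N$ is positive or negative semidefinite.*

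*(b) The filters are identical, with damping ratio $\zeta\ge1/\sqrt2$.*

*(c) There is $b>0$ with $D_i(-b)\le0$ for every $i$.*

Condition (c) holds, for example, when the filters have one real pole in common.

*Proof.* Put $z=u-u^*$ and $y=\Pi(u)-u^*$. Write $y_i=\pi_i(z_i)$, $\varphi_i(s)=\int_0^s\pi_i$ and $\varphi(z)=\sum_i\varphi_i(z_i)$. Then

$$D(\partial)z=Ny,\qquad y^\top z\ge|y|^2.$$

Since $y$ is bounded, every solution is bounded in forward time. At an equilibrium, $|y|^2\le y^\top Ny$, so $y^\top Ky\le0$ and $y=z=0$. Near the origin, the equation is

$$A_0^{-1}\ddot z+A_0^{-1}A_1\dot z+Kz=0,$$

which is exponentially stable.

It therefore suffices to show that every solution bounded on all of $\mathbb R$ tends to zero, because every $\omega$-limit set then contains the origin. For such a solution, it is enough that $y\in L^2$. Indeed, $y$ is Lipschitz, so $y\to0$, and then $(z,\dot z)\to0$.

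In cases (a) and (b), rescale time so that $\ddot z+a\dot z+z=Ny$, with $a=2\zeta$. A solution bounded on $\mathbb R$ is a scalar convolution of $Ny$, so it lies in the range of $N$.

*(a)* With the pseudoinverse $N^+$,

$$\frac d{dt}\Big[\tfrac12\dot z^\top N^+\dot z+\tfrac12z^\top N^+z-\varphi(z)\Big]=-a\dot z^\top N^+\dot z.$$

The right side has one sign and vanishes only if $\dot z=0$. LaSalle's principle gives convergence to the unique equilibrium.

*(b)* Use an orthonormal eigenbasis of $N$, with eigenvalues $\lambda_k<1$ and coordinates $z_k,y_k$. Define

$$S_k=\frac{(\dot z_k+az_k)^2+z_k^2}{2a},\qquad T_k=a\dot z_k^2+2z_k\dot z_k+az_k^2.$$

Differentiating and using $a^2\ge2$ gives

$$
\begin{aligned}
\dot S_k&=\lambda_ky_k(z_k+\dot z_k/a)-z_k^2,\\
\dot T_k&=\lambda_k^2y_k^2-z_k^2-\ddot z_k^2-(a^2-2)\dot z_k^2\le\lambda_k^2y_k^2-z_k^2.
\end{aligned}
$$

Set $V_k=-S_k/\lambda_k$ if $\lambda_k<0$, and $V_k=(T_k-S_k)/\lambda_k$ if $\lambda_k>0$. If $\lambda_k=0$, then $z_k\equiv0$, and we set $V_k=0$. In all three cases,

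$$\dot V_k\le(\lambda_k)_+y_k^2-y_k(z_k+\dot z_k/a).$$

Hence the bounded function $V=\varphi(z)/a+\sum_kV_k$ satisfies

$$\dot V\le-\big(1-\max_k(\lambda_k)_+\big)|y|^2,$$

and $y\in L^2$.

*(c)* Let $g,h$ be the solutions of $\dot g=b(z-g)$ and $\dot h=b(y-h)$ that are bounded on $\mathbb R$. Then $Nh=D(\partial)g$. With $\kappa_i=-D_i(-b)\ge0$, this reads

$$(Nh)_i=z_i+\frac b{a_{i,0}}\dot z_i+\kappa_i(z_i-g_i).$$

Monotonicity gives

$$y_i(z_i-g_i)\ge\pi_i(g_i)(z_i-g_i)=b^{-1}\tfrac d{dt}\varphi_i(g_i).$$

Multiply the preceding identity by $y_i$, sum over $i$, and use $y^\top z\ge|y|^2$ and $y=h+\dot h/b$. The result is

$$h^\top Kh+\frac{|\dot h|^2}{b^2}\le-\frac d{dt}\Big[\frac{2|h|^2-h^\top Nh}{2b}+\sum_i\Big(\frac{b\,\varphi_i(z_i)}{a_{i,0}}+\frac{\kappa_i\varphi_i(g_i)}b\Big)\Big].$$

The bracket is bounded, so $h$, $\dot h$ and $y$ belong to $L^2$. ∎

### B. Recovery of the Nominal Maneuver

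**Assumption 2.** The nominal trajectory $\bar x(t)$, $t\ge0$, is uniformly asymptotically stable. On a tube of fixed radius around it, $F,\bar F,G,\bar G,\tau_0,\Lambda^{\pm1}$ and $K^{\pm1}$ are bounded and Lipschitz in $(x,t)$, and $u^*$ stays in a compact subset of the interior of the linear zone.

**Corollary 1.** *Let Assumption 2 hold, and let the filters be identical. Suppose that $\zeta\ge1/\sqrt2$, or that $M-\bar J$ is semidefinite throughout the tube. Fix $\sigma>0$ and a compact set of initial observer states. For all sufficiently small $\epsilon$, the solutions with $x(0)=\bar x(0)$ satisfy $|x(t)-\bar x(t)|\le\sigma$ for all $t\ge0$.*

*Proof.* While $x$ is in the tube, the inputs of the filters for $p$ and $r$ are bounded. The state $(p,\epsilon\dot p,r,\epsilon\dot r)$ is initially $O(\epsilon^{-2})$, so it is bounded independently of $\epsilon$ for $t\ge\sqrt\epsilon$.

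We claim that $u-u^*\to0$ uniformly between time $2\sqrt\epsilon$ and the first exit from the tube. Otherwise, take $\epsilon_l\to0$ and times $t_l$ at which $|u-u^*|$ is bounded away from zero, and use the time $(t-t_l)/\epsilon_l$. Along a subsequence, the slow data converge to constants. The Arzelà–Ascoli theorem then gives a solution of (4) that is bounded on $(-\infty,0]$ and has $u(0)\ne u^*$. This contradicts Theorem 1, because global asymptotic stability is uniform on compact sets.

By (3), $x$ obeys the nominal dynamics with the perturbation $\Lambda^{-1}K(\Pi(u)-u^*)$. This perturbation is bounded up to time $2\sqrt\epsilon$ and uniformly small afterwards. Total stability gives the estimate and excludes an exit from the tube. ∎

## IV. LIMIT CYCLES OF THE THREE-AXIS OBSERVER

### A. Inertias for Which the Filters Are Irrelevant

**Theorem 2.** *Let $n=3$, and fix a standard saturation.*

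*(a) The system (4) is globally stable for all filters and all $d$ allowed by Assumption 1 if and only if $K$ is diagonal. For every nondiagonal $K$, some filters and some such $d$ give an exponentially stable periodic orbit.*

*(b) Among the matrices $K>0$ with $I-K$ indefinite, an open dense set admits such an orbit with identical filters. Consequently, the set of $K$ for which (4) is globally stable for all identical filters and all allowed $d$ has interior exactly $\{0<K<I\}\cup\{K>I\}$.*

*On the constructed orbits, one component of $u-\Pi(u)$ has positive mean.*

The proof rests on a resonance lemma for the system

$$\ddot\xi_k+a\dot\xi_k+\omega_k^2\xi_k=-\delta\beta_k(X-1)_+^2,\qquad X=\sum_{k=1}^3v_k\xi_k,\tag{5}$$

where $\omega_k>0$. Put $c_k=\beta_kv_k$. Call a parameter point $(\omega,\beta,v)$ *resonant* if

$$c_1>0>c_2,\qquad \frac{\omega_2}{\omega_1}=\frac{m_2}{m_1},\qquad \frac{2m_1\omega_3}{\omega_1}\notin\mathbb Z$$

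for coprime integers $m_1,m_2\ge2$.

**Lemma 1.** *For every parameter point sufficiently close to a resonant one and satisfying $\omega_2/\omega_1>m_2/m_1$, there are $a,\delta>0$ for which (5) has an exponentially stable periodic orbit with $\max X>1$. As the point approaches the resonant one, $\delta\to0$ and the orbit stays bounded.*

*Proof.* Rescale time so that $\omega_1=m_1$. We will choose constants $\Delta,\gamma>0$ depending only on the resonant point. The relations $\omega_2=m_2+\delta\Delta$ and $a=\delta\gamma$ then define $\delta$ and $a$.

*1) Averaged equations.* For $k=1,2$, write $v_k\xi_k=R_k\cos\theta_k$ and $v_k\dot\xi_k=-\omega_kR_k\sin\theta_k$. With $w=(X-1)_+^2$,

$$
\begin{aligned}
\dot R_k&=\delta\big(-\gamma R_k\sin^2\theta_k+c_kw\sin\theta_k/\omega_k\big),\\
\dot\theta_k&=\omega_k+\delta\big(-\gamma\sin\theta_k\cos\theta_k+c_kw\cos\theta_k/(\omega_kR_k)\big).
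\end{aligned}
$$

Use $s=\theta_1/m_1$ as the independent variable, and put $\Phi=\theta_2-m_2s$. The equations are $2\pi$-periodic in $s$. Define

$$I_1=\frac{m_1^2R_1^2}{2m_2c_1},\qquad I_2=\frac{m_2R_2^2}{2|c_2|},$$

$$H=\tfrac13\big\langle(R_1\cos m_1s+R_2\cos(m_2s+\Phi)-1)_+^3\big\rangle.$$

On $\xi_3=0$, we have $H_{R_k}=\langle w\cos\theta_k\rangle$ and $H_\Phi=-R_2\langle w\sin\theta_2\rangle$. The identity $\langle w\,\partial_sX\rangle=0$ gives $R_1\langle w\sin\theta_1\rangle=(m_2/m_1)H_\Phi$. In the time $\delta s$, the averaged equations are therefore

$$I_1'=-\gamma I_1+H_\Phi,\qquad I_2'=-\gamma I_2+H_\Phi,\qquad \Phi'=\Delta-H_{I_1}-H_{I_2}.\tag{6}$$

Because $c_1$ and $c_2$ have opposite signs, the same term feeds both modes. The difference $I_1-I_2$ decays at rate $\gamma$. On $I_1=I_2=I$, with $h(I,\Phi)=H(I,I,\Phi)$,

$$I'=-\gamma I+h_\Phi,\qquad \Phi'=\Delta-h_I.\tag{7}$$

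*2) A stable equilibrium.* On this plane, $X=\sqrt I\,U$, where

$$U=b_1\cos m_1s+b_2\cos(m_2s+\Phi),\qquad b_1,b_2>0.$$

The $C^2$ function $h$ is even and $2\pi/m_1$-periodic in $\Phi$. Thus $h_\Phi=h_{I\Phi}=0$ at $\Phi_0=\pi/m_1$.

Fix $\Phi=\Phi_0$. Evaluating at $s=0$ and at $s=-\Phi_0/m_2$ shows that $\max_sU\ge\max\{b_1,b_2\}$.

We claim that $U_\Phi\ne0$ at every maximizer. Otherwise $U_\Phi=U_s=0$, so both sines vanish, and the lower bound on $\max U$ forces both cosines to equal one. This would require $2m_2k+1=2m_1l$ for integers $k,l$, which is impossible.

Choose $I_0$ so that $\sqrt{I_0}\max U$ is slightly larger than one. On the nonempty set $\{X>1\}$, the quantity $X-1$ is small, while $|X_\Phi|$ and $|X_I|$ are bounded away from zero. Hence, at $(I_0,\Phi_0)$,

$$h_{\Phi\Phi}=\big\langle(X-1)_+\big(2X_\Phi^2+(X-1)X_{\Phi\Phi}\big)\big\rangle>0,$$

and likewise $h_{II}>0$. Set $\Delta=h_I(I_0,\Phi_0)>0$.

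For $\gamma=0$, this point is an equilibrium of (7) with Jacobian determinant $h_{II}h_{\Phi\Phi}>0$. It persists for small $\gamma>0$, and the trace of the Jacobian is then $-\gamma$. Fix such a $\gamma$. The corresponding equilibrium of (6) has a Hurwitz Jacobian $B$ with trace $-2\gamma$.

*3) The return map.* Put $Y=(I_1,I_2,\Phi)$ and $\chi=(\xi_3,\dot\xi_3/\omega_3)$. The exact map from $s=0$ to $s=2\pi$ has the form

$$(Y,\chi)\mapsto(Y+\delta P_1,\ \mathcal R\chi+\delta P_2),$$

where $\mathcal R$ is a rotation by $2\pi\omega_3$. Since (5) is $C^1$, the functions $P_1,P_2$ and their state derivatives are continuous in the state and the parameters, including at $\delta=0$. At the resonant point with $\chi=0$, $P_1$ is $2\pi$ times the field (6).

The fixed-point equations are $P_1=0$ and $\mathcal R\chi-\chi+\delta P_2=0$. At the resonant point, their Jacobian is block triangular and invertible. The implicit function theorem gives a nearby fixed point, and hence a periodic orbit of period $2\pi+o(1)$.

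The eigenvalues of $\mathcal R$ stay away from the real axis. Therefore three multipliers of the return map have the form $1+2\pi\delta\lambda+o(\delta)$, where $\lambda$ ranges over the eigenvalues of $B$. They lie inside the unit circle, and their product is $1-4\pi\gamma\delta+o(\delta)$.

By Liouville's formula, the product of all five multipliers is $1-6\pi\gamma\delta+o(\delta)$. The remaining two are complex conjugates with product $1-2\pi\gamma\delta+o(\delta)<1$. The orbit is thus exponentially stable. It has $\max X>1$, since (5) is otherwise linear and damped along it. ∎

*Proof of Theorem 2.* If $K$ is diagonal, the channels decouple, and Theorem 1(a) applies to each.

For the constructions, take $A_1=aI$ and $u^*=(1-\ell)e_1$, where $\ell=2\rho\delta$ is small. For $z=u-u^*=O(\ell)$, the system (4) is

$$\ddot z+a\dot z+A_0Kz=-A_0Ne_1\frac{(z_1-\ell)_+^2}{2\rho}.$$

Let $o_k$ be orthonormal eigenvectors of $W=A_0^{1/2}KA_0^{1/2}$, with eigenvalues $\omega_k^2$ and first components $o_{k,1}$. The substitution $z=\ell A_0^{1/2}\sum_ko_k\xi_k$ gives (5), with

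$$v_k=\sqrt{a_{1,0}}\,o_{k,1},\qquad \beta_k=v_k\Big(1-\frac{\omega_k^2}{a_{1,0}}\Big),\qquad c_k=o_{k,1}^2(a_{1,0}-\omega_k^2).\tag{8}$$

*(a)* Relabel the axes so that $K_{12}^2+K_{13}^2>0$, and start with $A_0=\operatorname{diag}(1,\alpha,\alpha)$. The weights $o_{k,1}^2$ define a probability distribution on the eigenvalues of $W$. Its mean is $K_{11}$ and its variance is $\alpha(K_{12}^2+K_{13}^2)>0$. We can give it mass on both sides of $a_{1,0}=1$:

- If $K_{11}\le1$, there is mass below one. For large $\alpha$, the variance exceeds one, so there is also mass above one.
- If $K_{11}>1$, there is mass above one. For small $\alpha$, two eigenvalues are below one, and the positive variance forces some mass onto them.

Having mass on both sides of $a_{1,0}$ is an open condition on $A_0$.

Next, consider the polynomial map from $(a_{1,0},a_{2,0},a_{3,0})$ to the elementary symmetric functions of the eigenvalues of $A_0K$. At $a_{3,0}=0$, its Jacobian determinant is

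$$a_{1,0}a_{2,0}(K_{11}a_{1,0}-K_{22}a_{2,0})(K_{11}K_{22}-K_{12}^2)\det K.$$

The determinant is therefore not identically zero, and the map is a local diffeomorphism on an open dense set. After a small change of $A_0$, the eigenvalues are simple and the three frequencies are local coordinates for $A_0$. By (8), the modes can be labelled so that $c_1>0>c_2$.

The frequency conditions for resonance hold on a dense set. Choose a resonant point, increase $\omega_2$ slightly, and apply Lemma 1.

*(b)* Take $A_0=I$, so that $W=K$. If $I-K$ is indefinite, an arbitrarily small change of $K$ makes the eigenvalues simple, every $o_{k,1}$ nonzero, and the parameters resonant. Lemma 1 gives an open set of examples accumulating at that matrix. The union of these open sets is dense among the indefinite cases.

Theorem 1(a) covers the definite cases. Every singular semidefinite $I-K$ is a limit of indefinite matrices, which proves the statement about the interior.

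On all these orbits, $u_1-\Pi_1(u_1)=\ell^2(X-1)_+^2/(2\rho)$, which has positive mean. ∎

**Remark 2.** No pointwise linearization detects these cycles. For a diagonal slope matrix $0\le\Sigma\le I$, the characteristic polynomial is

$$\det(D(s)-N\Sigma)=\det(D(s)-\Sigma^{1/2}N\Sigma^{1/2}).$$

It belongs to a damped mechanical system with stiffness $I-\Sigma+\Sigma^{1/2}K\Sigma^{1/2}>0$, so it is Hurwitz.

### B. Failure of Nominal Recovery in the Wire-Pulling Mode

**Corollary 2.** *Consider a vehicle with a locked arm, constant thrust and nondiagonal $M$. Fix any diagonal $\bar J>0$ and a standard saturation. Use the nominal controller $\tau_0=-\bar G^{-1}(\bar F+\eta+\dot\eta)$, with nominal trajectory $\bar x\equiv0$.*

*There are positive filter coefficients, a constant disturbance torque and $\sigma>0$ such that Assumption 2 holds and the following is true. For every $\epsilon\in(0,1]$, some solution with $x(0)=0$ and an initial observer state of size $O(\epsilon)$ has $\sup_t|x(t)|>\sigma$.*

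*Proof.* By (2), $K$ is nondiagonal. Take the filters, $u^*$ and cycle of Theorem 2(a), and let $\mu>0$ be the mean of $u_1-\Pi_1(u_1)$ on the cycle. The disturbance torque enters $d$ through an invertible matrix, so we can choose it to give $d=Ku^*$ at $x=0$. Assumption 2 then holds on a small ball.

Put $\Lambda_0=\bar J^{1/2}$ and $\tilde u=p-\Lambda_0r+\Lambda_0\bar F(0)$. Take $p(0)=\dot p(0)=0$. Choose $r(0)$ and $\epsilon\dot r(0)$, independently of $\epsilon$, so that $(\tilde u,\epsilon\dot{\tilde u})$ starts on the cycle. The equation $D(\epsilon\partial)q=\eta$ and its derivative determine the corresponding values $\dot q(0)=O(\epsilon)$ and $q(0)=O(\epsilon^2)$.

Suppose that $|x(t)|\le\sigma$ for all $t$. By (3), $r$ is bounded independently of $\epsilon$ and of small $\sigma$. Hence $u-\tilde u=O(\sigma)$. Since $\Lambda_0$ commutes with $D$, equations (1) and (3) give

$$D(\epsilon\partial)\tilde u=\Pi(\tilde u)-\Lambda_0\ddot\eta+O(\sigma)=N\Pi(\tilde u)+Ku^*+O(\sigma),\tag{9}$$

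uniformly in $\epsilon$.

In fast time, the last expression is a small perturbation of (4). By total stability, the solution stays close to the cycle. By continuous dependence, the mean of $\tilde u_1-\Pi_1(\tilde u_1)$ over each window of one period is at least $\mu/2$ when $\sigma$ is small.

Now average the first equality in (9) over a long time. The derivative terms average to zero, including $\ddot\eta$, because $\dot\eta$ is bounded. We obtain $\mu/2\le O(\sigma)$, which is false for small $\sigma$. ∎

We may choose $\bar J$ below the body inertia, as in [1]. Small balls are invariant under the nominal dynamics, so one of them can serve as the operating set, with all quasi-steady values $u^*$ in the linear zone. The hypotheses of [1, Theorem 1] then hold, and its conclusion fails. Using the gain printed in [1] changes only the $O(\sigma)$ terms in (9).

## V. THE DAMPING THRESHOLD FOR ONE SATURATING AXIS

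We now allow any number of axes. The next result shows, in particular, that identical filters in Theorem 1(b) cannot be replaced by identical damping ratios.

**Theorem 3.** *Call a nonconstant periodic solution of (4) a one-axis oscillation if only channel 1 leaves its linear interval.*

*(a) If $\zeta_1\ge1$, there is no one-axis oscillation, whatever $n$, $K$ and the other filters are.*

*(b) For every $0<\zeta<1$, a one-axis oscillation exists for some $n$, some $K>0$, some standard saturation, some $d$ allowed by Assumption 1, and filters that all have damping ratio $\zeta$.*

*Proof of (a).* Put $y=\Pi(u)$ and $w=u_1-y_1$. At each nonzero harmonic frequency $\omega$, we have $D\hat u=N\hat y$. Since $N$ is real symmetric,

$$\sum_i\frac{a_{i,1}}{a_{i,0}}\omega|\hat y_i|^2+\operatorname{Im}\big(\overline{\hat y_1}D_1(\mathrm j\omega)\hat w\big)=0,\tag{10}$$

where the subscripts denote channels. Write $D_1(s)=(s+b)(s+b')/(bb')$ with $b,b'>0$. Then

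$$-\mathrm j\,\frac{bb'\omega D_1(\mathrm j\omega)}{b^2+\omega^2}=\mathrm j\omega+(b+b')\Big(1-\frac b{b-\mathrm j\omega}\Big).$$

Multiply (10) by $bb'\omega/(b^2+\omega^2)$ and sum over the harmonics. By Parseval's identity, the second term becomes

$$\langle y_1\dot w\rangle+(b+b')\int_0^\infty be^{-bs}\big\langle y_1\,(w-w(\cdot+s))\big\rangle\,ds.$$

Both $y_1$ and $w$ are nondecreasing Lipschitz functions of $u_1$. The first mean is therefore zero, and the integrand is nonnegative by the rearrangement inequality. The weighted first term of (10) is also nonnegative, so it must vanish. Thus $y$ is constant, and so is $u$. ∎

*Proof of (b).* Take $D_1(s)=s^2+as+1$, with $a=2\zeta<2$. We first construct a waveform that supplies energy at each of its harmonics. We then add channels that absorb this energy.

*1) The waveform.* For even $m\ge4$ and $\nu>0$, write $S=\sin\nu t$ and $C=\cos\nu t$, and define

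$$v_m=D_1(-\partial)S^m=S^{m-2}\big[m(m-1)\nu^2C^2-am\nu CS+(1-m\nu^2)S^2\big].$$

Because $a<2$, we can choose $m$ large and then $\nu$ small so that

$$a^2m<4(m-1)(1-m\nu^2).$$

The bracket is then positive. The function $v_m$ has period $T=\pi/\nu$ and harmonics $\omega_k=2k\nu$ with $|k|\le m/2$. It is positive except at multiples of $T$.

Since $v_4=12\nu^4t^2+O(t^3)$, the function

$$v=v_m+\alpha_1v_4+\alpha_2\sum_{k=1}^{m/2}\cos\omega_kt,\qquad 0<\alpha_2\ll\alpha_1\ll1,$$

has a unique, nondegenerate minimum at $t=0$ modulo $T$. The functions $D_1(\partial)v_m$ and $D_1(\partial)v_4$ are even. Therefore

$$\operatorname{Im}\big(D_1(\mathrm j\omega_k)\hat v_k\big)=\alpha_2a\omega_k/2>0,\qquad 1\le k\le m/2.$$

For small $h>0$, the set $\{v<v(0)+h\}$ is an interval around zero of small length $l$. The function $\operatorname{sgn}(v-v(0)-h)$ has mean $1-2l/T$. Its coefficients for $1\le k\le m/2$ are $-(2l/T)(1+o(1))$ as $h\to0$.

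Fix a small $h$, and put $u^0=R(v-v(0)-h)$. As $R\to\infty$ and $\rho\to0$, the function $y^0=\Pi_1(u^0)$ converges in $L^2$ to this sign function. We can thus fix $R$ and $\rho$ so that

$$0<\langle y^0\rangle<1,\qquad \operatorname{Im}\frac{D_1(\mathrm j\omega_k)\hat u^0_k}{\hat y^0_k}<0\quad(1\le k\le m/2).$$

*2) Exact harmonic balance.* We seek $u_1=u^0+f$, where $f$ is real and has only harmonics $|k|>m/2$. Write $y=\Pi_1(u_1)$, $w=u_1-y$ and

$$X_k(f)=D_1(\mathrm j\omega_k)\hat u^0_k/\hat y_k,\qquad 1\le k\le m/2.$$

Choose closed discs $\mathcal D_k$ in the open lower half-plane, centered at $X_k(0)$. Next choose $K_{11}$ large and a small closed $L^2$ ball $\mathcal B$ of functions $f$, centered at zero. We can arrange that, throughout $\mathcal B$, each $X_k(f)$ lies in the concentric disc of half the radius, and

$$|\langle y\rangle|+2|\langle w\rangle|/K_{11}<1.\tag{11}$$

Put $N_{11}=1-K_{11}$. Let $x_k\in\mathcal D_k$ be unknown for $k\le m/2$, and set $x_k=-\mathrm j\alpha_3$ for $m/2<k<n$, with $\alpha_3>0$. For small $\kappa>0$, define positive numbers $\Omega_k,\gamma_k$ and a function $Z$ by

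$$\Omega_k^2-\omega_k^2+\mathrm j\gamma_k\omega_k=\frac\kappa{x_k-N_{11}},\qquad Z(s)=\sum_{k=1}^{n-1}\frac\kappa{s^2+\gamma_ks+\Omega_k^2}.$$

For fixed $n$ and $\alpha_3$, uniformly in the unknowns and in $k$,

$$
N_{11}+Z(\mathrm j\omega_k)=\begin{cases}
x_k+O(\kappa),&1\le k<n,\\
N_{11}+O(\kappa),&k=0\text{ or }k\ge n.
\end{cases}
$$

Consider the map on $\mathcal B\times\prod_k\mathcal D_k$ given by

$$
\begin{aligned}
\hat f_k&\mapsto\frac{N_{11}+Z(\mathrm j\omega_k)}{D_1(\mathrm j\omega_k)}\,\hat y_k, && |k|>m/2,\\
x_k&\mapsto X_k(f)-\big(N_{11}+Z(\mathrm j\omega_k)-x_k\big), && 1\le k\le m/2.
\end{aligned}
$$

Take $\alpha_3$ small, $n$ large, and then $\kappa$ small. The multiplier in the first line is uniformly small, and $y$ is bounded, so the map sends this closed convex set into itself. It is continuous, and it is compact because the multiplier is $O(k^{-2})$. Schauder's theorem gives a fixed point. At that point,

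$$D_1(\mathrm j\omega_k)(\hat u_1)_k=\big(N_{11}+Z(\mathrm j\omega_k)\big)\hat y_k\qquad\text{for all }k\ne0.\tag{12}$$

*3) Realization.* For $i=k+1\in\{2,\dots,n\}$, set

$$a_{i,1}=\gamma_k,\qquad a_{i,0}=\frac{\gamma_k^2}{a^2},\qquad K_{ii}=\frac{\Omega_k^2}{a_{i,0}},\qquad K_{1i}=K_{i1}=\sqrt{\frac\kappa{a_{i,0}}},$$

and let the other off-diagonal entries of $K$ be zero. Every filter has damping ratio $\zeta$. The Schur complement of the lower diagonal block is $K_{11}-Z(0)\ge K_{11}/2$, so $K>0$.

Let $u_i$ be the periodic solution of

$$\ddot u_i+\gamma_k\dot u_i+\Omega_k^2u_i=-\sqrt{\kappa a_{i,0}}\,(y-\langle y\rangle).$$

It has zero mean. Since $a_{i,0}=O(\kappa^2)$, the forcing is $O(\kappa^{3/2})$. The gain is $O(1/\kappa)$ at $\pm\omega_k$, and the gains at the other harmonics have a bounded sum. Hence $\sup|u_i|=O(\kappa^{1/2})$, and these channels do not saturate.

By (12), all nonzero harmonics of (4) balance. The means balance if $d=K\langle y\rangle e_1+\langle w\rangle e_1$, which gives

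$$u^*=\langle y\rangle e_1+\langle w\rangle K^{-1}e_1.$$

Here $|u_1^*|<1$ by (11). For $i\ge2$, we have $u_i^*=O(K_{1i}/K_{ii})=O(\kappa^{3/2})$. Assumption 1 therefore holds for small $\kappa$. ∎

## VI. DISCUSSION

The cycles of Section IV use very light damping and an equilibrium near the edge of the linear zone. They refute the stated theorem of [1], but they do not call its experiment into question. Some underdamping is unavoidable in such an example: if $0<K<I$ and every $\zeta_i\ge1/\sqrt2$, the small-gain theorem already makes (4) globally stable.

The oscillations of Section V occur at every damping ratio below one. They may require many axes, however, and we do not claim that they attract. We also do not claim that $1/\sqrt2$ is the smallest possible constant in Theorem 1(b). As in [1], the model omits actuator dynamics and measurement noise, which limit the usable nominal inertia in practice.

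## VII. CONCLUSION

Underestimating the inertia does not by itself make the plug-pulling observer stable for arbitrary filters. With a standard saturation, any product of inertia about the gripping point permits an attracting limit cycle. With a componentwise monotone saturation and Assumption 2, using the same filter on every axis restores nominal recovery. If that filter has damping ratio at least $1/\sqrt2$, the inertia hypothesis can be removed entirely. The smallest shared damping ratio with this property remains open.

## REFERENCES

[1] J. Byun, D. Lee, H. Seo, I. Jang, J. Choi, and H. J. Kim, "Stability and robustness analysis of plug-pulling using an aerial manipulator," arXiv:2107.00353, 2021.

[2] J. Back and H. Shim, "An inner-loop controller guaranteeing robust transient performance for uncertain MIMO nonlinear systems," *IEEE Trans. Autom. Control*, 2009.

[3] S. Kim, S. Choi, H. Kim, J. Shin, H. Shim, and H. J. Kim, "Robust control of an equipment-added multirotor using disturbance observer," *IEEE Trans. Control Syst. Technol.*, 2018.

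[4] D. Lee, H. Seo, I. Jang, S. J. Lee, and H. J. Kim, "Aerial manipulator pushing a movable structure using a DOB-based robust controller," *IEEE Robot. Autom. Lett.*, 2021.

[5] L. Wang and C. M. Kellett, "Robust output feedback stabilization of multivariable invertible nonlinear systems: A feedback linearization-based method," arXiv:1910.01903, 2019.

[6] J. Byun, I. Jang, D. Lee, and H. J. Kim, "A hybrid controller enhancing transient performance for an aerial manipulator extracting a wedged object," *IEEE Trans. Autom. Sci. Eng.*, 2023.

[7] B. J. Marshall, Y. Yan, J. Knowles, C. Yang, and C. Liu, "Redundant observer-based tracking control for object extraction using a cable connected UAV," arXiv:2410.23929, 2024.

[8] J. J. Hopfield, "Neurons with graded response have collective computational properties like those of two-state neurons," *Proc. Natl. Acad. Sci. USA*, 1984.

[9] K. L. Babcock and R. M. Westervelt, "Stability and dynamics of simple electronic neural networks with added inertia," *Physica D*, 1986.

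[10] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[11] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 1968.

[12] R. E. Fitts, "Two counterexamples to Aizerman's conjecture," *IEEE Trans. Autom. Control*, 1966.

[13] J. Bernat and J. Llibre, "Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3," *Dyn. Contin. Discrete Impuls. Syst.*, 1996.

[14] T. M. Cherry, "Some examples of trajectories defined by differential equations of a generalised dynamical type," *Trans. Cambridge Philos. Soc.*, 1925.

[15] P. Seiler and J. Carrasco, "Construction of periodic counterexamples to the discrete-time Kalman conjecture," *IEEE Control Syst. Lett.*, 2021.

[16] W. Hahn, *Stability of Motion*. Springer, 1967.
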